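# Attention Collapse Breaks into High-Norm Outlier Tokens below a Critical Temperature in Contrastive Vision Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Wen, Chi and Liang showed that contrastive learning drives every query of a one-layer vision transformer to the same global attention pattern. Their training starts from zero, where symmetry keeps the queries identical. We ask whether this collapse survives a small random initialization. In a noiseless version of their model, the answer depends on a rescaled temperature $\theta$. For $\theta>1/4$ the collapse is permanent. For $\theta<1/4$ it ends abruptly at an explicit time. A fraction of the tokens between $\sqrt\theta$ and $2\sqrt\theta$ then carries the global feature forever, while almost all others return to uniform attention and polynomially small norm. The global minimizers are split in a similar way for every $\theta<1$. This gives a provable mechanism for the late emergence of high-norm tokens that store global information.

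## 1 Introduction

Vision transformers (ViTs) trained with image-level objectives show two behaviors that seem opposed. The first is *attention collapse*: under contrastive learning (CL), all query patches attend to the same region [2]. The second is the emergence of *outlier tokens*. Darcet et al. [3] found that a small fraction of tokens in several such models have much larger output norm than the rest. In DINOv2 these tokens hold global information and appear only after a third of training. The authors left open which aspects of training cause them.

Huang, Wen, Chi and Liang [1] gave a theory of the first behavior. Their images have one large global area and many small local areas, and their theorem says that CL makes every query attend to the global area. However, their objective is symmetric in the queries and their initialization is zero. The queries therefore stay identical whether or not that state is stable.

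> **Research question.** Is the collapsed attention pattern stable under a small random initialization? If not, what replaces it, and when?

**Contributions.** We answer in terms of a rescaled temperature $\theta$, defined in Assumption 2.3.

1. We follow gradient flow from a small Gaussian initialization for all time (Theorem 4.1).
   - Attention always collapses first, and for $\theta>1/4$ it stays collapsed.
   - For $\theta<1/4$ the tokens split into outliers and ordinary tokens. We determine the splitting time to first order, the number of outliers up to a factor of two, and which tokens they are.
2. For $\theta<1$, every global minimizer has a fraction $\sqrt\theta+o(1)$ of outliers (Theorem 4.2).

In this model, collapse and outliers are thus consecutive phases of one training run.

**Notation.** Asymptotics refer to $P\to\infty$, where $P$ is the number of patches. The constants $c,C>0$ may change from line to line. A bar denotes an average over positions, and $|\cdot|$ is the Euclidean norm.

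## 2 Problem Setup

### 2.1 Data distribution

We use the distribution of [1] with unit amplitudes.

**Definition 2.1 (Images and views).** There are $K$ equally likely clusters. Cluster $k$ partitions the $P$ positions into areas, and every patch of area $j$ equals $v_{k,j}\in\mathbb R^d$. All the $v_{k,j}$ are orthonormal. The *global* area $j=1$ has $\Theta(P^{\kappa_c})$ patches. Each *local* area $j>1$ has $\Theta(P^{\kappa_s})$ patches.

A *view* sets a uniformly random set of $\gamma P$ patches to zero, where $\gamma\in(0,1)$ is fixed. A view is *typical* if the number of unmasked patches in each area is within a factor $1\pm P^{-\kappa_s/3}$ of its mean.

By the Chernoff bound for sampling without replacement, a view is typical with probability $1-\exp(-P^{\Omega(1)})$.

### 2.2 Contrastive learning with transformers

**Definition 2.2 (The ViT of [1]).** Let $e_1,\dots,e_P$ be orthonormal positional encodings and let $Q\in\mathbb R^{d\times d}$. The attention scores, output tokens and pooled representation are

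$$\mathrm{attn}_{p\to q}=\frac{\exp(e_p^\top QX_q)}{\sum_{q'}\exp(e_p^\top QX_{q'})},\qquad f_p(X)=\sum_q\mathrm{attn}_{p\to q}X_q,\qquad F(X)=\frac1P\sum_pf_p(X).$$

**Objective.** Let $X,X^0$ be independent views of one image, and let $X^1,\dots,X^B$ be views of independent images. With $S_i=\langle F(X),F(X^i)\rangle$, put

$$\mathcal L(Q)=\mathbb E\Big[-\tau\log\frac{e^{S_0/\tau}}{\sum_{i=0}^Be^{S_i/\tau}}\Big]+\frac\lambda2\|Q\|_F^2 .$$

**Training algorithm.** We run the flow $\dot Q=-\lambda^{-1}\nabla\mathcal L(Q)$, with a stop-gradient on each $F(X^i)$ as in [1]. This is the small-step limit of gradient descent, where iteration $n$ with step size $\eta$ corresponds to $t=\lambda\eta n$. The entries of $Q^{(0)}$ are independent $\mathcal N(0,\sigma^2)$.

**Assumption 2.3 (Scaling).** Fix $\kappa_s\in(0,\frac12]$, $\kappa_c\in(\frac23,1)$, $\kappa_0>1-\kappa_c$ and $\theta>0$. Let $K\ge2$ and $B\ge1$ be at most $\operatorname{polylog}(P)$. Writing $\mu=\lambda KP$, assume

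$$P^{-\kappa_c+\Omega(1)}\le\mu=o\big(P^{-2(1-\kappa_c)}\big),\qquad \sigma=P^{-\kappa_0},\qquad \tau=\frac{\theta}{\log(1/\mu)}.$$

The upper bound on $\mu$ lets training leave the origin. The lower bound makes weight decay dominate the fluctuations caused by masking. The temperature has order $1/\log P$, which is consistent with the choice $\tau=O(1/\log d)$ in [1] when $d=\operatorname{poly}(P)$. We need no condition on their information gap.

**Differences from [1].** Their Theorem 4.4 allows random amplitudes, adds Gaussian patch noise, and leaves the negatives unmasked. We mask all views, as in their general objective (2.3), and we restrict $\kappa_c$ and $\lambda$. Our theorems concern this variant.

## 3 Warmup of Attention Patterns

Following [1], the *feature-position correlations* are $\Phi_{p\to v_{k,j}}=e_p^\top Qv_{k,j}$. We write $\mathrm{Attn}_p$ for the total attention from $p$ to the unmasked patches of the global area.

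**Why a split can be cheaper.** The following heuristic explains our results. Put $m=\min\{1,\sqrt\theta\}$. The excess contrastive loss behaves like $e^{-|F|^2/\tau}$, so it falls to the scale of the penalty once $|F|\approx\sqrt\theta$. The objective therefore asks for an *average* global attention of $m$.

A token needs $\Phi_{p\to v_{k,1}}\approx(1-\kappa_c)\log P$ to give the global area any constant share of its attention. To first order, a share $m$ costs as much as a share near $1$. It is thus cheaper for a fraction $m$ of the tokens to attend fully, while the others keep zero correlation.

## 4 Statements of Main Results

### 4.1 Collapse is transient below a critical temperature

**Theorem 4.1 (Training dynamics).** Let Assumption 2.3 hold with $\theta\ne1/4$. With probability $1-o(1)$ over $Q^{(0)}$, the following holds for every cluster $k$, uniformly over its typical views and over the stated times.

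At all times, $|f_p-\mathrm{Attn}_p\,v_{k,1}|=O(P^{-1/4})$ for every $p$. Moreover, there is a time $t_0=o(1)$ with the following properties.

1. **If $\theta>1/4$**, then $\mathrm{Attn}_p=m+o(1)$ for all $p$ and all $t\ge t_0$.

2. **If $\theta<1/4$**, put
$$t_\star=\frac{1}{1-2\sqrt\theta}\Big(\frac{\kappa_0}{1-\kappa_c}-1\Big).$$
There are times $t_1<t_2$, both equal to $t_\star+o(1)$, and disjoint sets $\mathcal R,\mathcal O$ covering all but $o(P)$ positions, such that:

   a. *Collapse.* For $t_0\le t\le t_1$, every $p$ has $\mathrm{Attn}_p=\sqrt\theta+o(1)$.

   b. *Outliers.* The fraction $r=|\mathcal R|/P$ lies in $[\sqrt\theta-o(1),\,2\sqrt\theta]$. For all $t\ge t_2$, every $p\in\mathcal R$ has $\mathrm{Attn}_p=\sqrt\theta/r+o(1)$.

   c. *Ordinary tokens.* For all $t\ge t_2$, every $p\in\mathcal O$ has $\mathrm{Attn}_p=o(1)$ and
   $$\mathrm{Attn}_p=P^{-(1-\kappa_c)(1-e^{-(t-t_\star)})+o(1)}.$$
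   For $t\ge\log P$, all its attention scores equal $(1+o(1))/P$.

   d. *Selection.* Up to $o(P)$ positions, $\mathcal R$ consists of the $rP$ positions with the largest initial correlation $\Phi^{(0)}_{p\to v_{k,1}}$.

At any fixed time after $t_\star$, the outliers have norm at least $\frac12-o(1)$ and the ordinary tokens have norm $P^{-\Omega(1)}$. Increasing $\kappa_0$ delays the split but does not prevent it. Different clusters evolve independently, so the outlier positions depend on the image.

### 4.2 Global minimizers are split in a wider range

**Theorem 4.2 (Global minimizers).** Let Assumption 2.3 hold with $\theta<1$, and let $Q$ minimize $\mathcal L$. For every cluster $k$, there are $(\sqrt\theta+o(1))P$ positions with $|f_p-v_{k,1}|=o(1)$ on all typical views. All but $o(P)$ of the other positions have $|f_p|=o(1)$ on all typical views.

**Significance of the results.** The theorems identify three regimes.

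| Temperature | Outcome of training |
|---|---|
| $\theta\ge1$ | Every query attends almost entirely to the global area, as described in [1]. |
| $1/4<\theta<1$ | Training stays collapsed, although no global minimizer is collapsed. |
| $\theta<1/4$ | Training collapses and then splits into outliers and ordinary tokens. |

The objective barely separates these patterns. For $\theta<1$, Appendix B exhibits a collapsed matrix whose objective is within $O(\mu\log^2P)$ of the minimum.

The split comes from pooling. If the same tokens are trained by masked reconstruction with the same penalty, the objective separates over positions and clusters. Comparing with the choice $\Phi=2\log P$ on a position's own feature shows that, at a minimizer, every masked token reproduces its patch up to $o(1)$ in mean square. No outliers arise in that case.

## 5 Overview of the Proof Techniques

Let $\rho$ be the mean fraction of patches that are global and unmasked, and put

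$$\ell=\log\frac{1-\rho}{\rho}=(1-\kappa_c+o(1))\log P,\qquad\alpha(\phi)=\frac1{1+e^{\ell-\phi}}.$$

We first show that the local correlations remain negligible. Each token is then described by a number $\phi_p\approx\Phi_{p\to v_{k,1}}$, with global attention $\alpha_p=\alpha(\phi_p)$ and dynamics

$$\dot\phi_p\approx\beta_t\,\alpha'(\phi_p)-\phi_p .$$

The force $\beta_t$ is common to all tokens and depends only on $\bar\alpha$.

**Phase I: collapse.** The tokens rise together until $\bar\alpha\approx m$. The force is so sensitive to $\bar\alpha$ that this average remains pinned afterwards.

**Phase II: growth of differences.** At the collapsed state, differences between tokens grow at rate about $\ell(1-2m)$. This rate is positive exactly when $\theta<1/4$. Phase I has already multiplied the differences by about $e^\ell$, which gives the formula for $t_\star$.

**Phase III: splitting.** In the coordinate $y=\int d\phi/\alpha'(\phi)$, the unknown force acts as a translation and cancels from all gaps. Gaps expand below attention $1/2$ and contract above it, so two groups form. A count based on the total contraction shows that the upper group has fewer than $2mP$ members. The pinned average then keeps this group in the contracting region forever.

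## 6 Related Work

**Outlier tokens and attention sinks.** Following [3], empirical studies have traced outliers to particular neurons [4] and to image-level supervision [5]. Fesser et al. [6] separate two functions of attention sinks. Guo et al. [7] and Varre et al. [8] analyze training dynamics that concentrate attention on a few *keys*. Our effect is a symmetry breaking among *queries*. We know of no earlier proof that contrastive training produces it.

**Symmetry breaking in training.** It is classical that duplicated units can be unstable to splitting [11, 12], and our Phase II is an instance of this principle. Attention heads are known to specialize after an unspecialized phase [9, 10]. Sagitova et al. [9] also average softmax units, and they conjecture a sharp specialization time in their model. Their heads learn different signals. Here all tokens pursue the same signal, and weight decay makes some of them abandon it.

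**Bistable particle systems.** Our reduced equation resembles models of bistable particles with a constrained mean [13, 14, 15], from which we borrow the picture of phase separation. Our constraint and equation hold only approximately, and we need estimates uniform in $P$ and $t$. We therefore argue directly.

## 7 Conclusion

In a pooled one-layer ViT with weight decay, the temperature decides whether attention collapse persists or gives way to outlier tokens. The exact fraction $r$ and the critical case $\theta=1/4$ remain open, as do the extensions to random amplitudes and patch noise. The model has no residual stream, and it does not explain why outliers in practice favor background patches.

## A Proof of Theorem 4.1

### A.1 Preliminaries

Representations of different clusters are orthogonal, so both the objective and the flow decouple over clusters. Fix a cluster $k$, let $C_j$ be its area sizes, and put

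$$w_p=(\Phi_{p\to v_{k,j}})_j,\qquad\rho_j=(1-\gamma)C_j/P,\qquad\rho=\rho_1,\qquad\rho_s=\max_{j>1}\rho_j=O(P^{-1/2}).$$

Describe a view by the vector $\xi$ for which area $j$ has $P\rho_j(1+\xi_j)$ unmasked patches. In the basis $(v_{k,j})_j$ we have $f_p=f(w_p,\xi)$, where

$$f(w,\xi)_j=\frac{a_j(1+\xi_j)}{1+\langle a,\xi\rangle},\qquad a_j=a_j(w)=\frac{\rho_je^{w_j}}{\gamma+\sum_i\rho_ie^{w_i}}.\tag{A.1}$$

On typical views, $f_j=(1+o(1))a_j$. Let $\bar a$ be the average of the $a(w_p)$.

Let $M\sim\mathrm{Bin}(B,1/K)$ count the negatives in cluster $k$, and list these first. Let $L$ be the unpenalized loss conditional on the anchor $X$ lying in cluster $k$. With independent views $\xi,\xi^0,\dots,\xi^M$, the flow is $\dot w_p=-w_p+U_t(w_p)$, where

$$U_t(w)_j=\frac1\mu\mathbb E\Big\langle\partial_jf(w,\xi),\,F(\xi^0)-\sum_{i=0}^M\pi_iF(\xi^i)\Big\rangle,\qquad\pi_i=\frac{e^{S_i/\tau}}{B-M+\sum_{i'\le M}e^{S_{i'}/\tau}}.$$

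Here $F$ is evaluated at time $t$ and is held fixed when we differentiate in $w$. Define

$$h(s)=\mathbb E\,\frac{B-M}{B-M+(M+1)e^{s/\tau}}\qquad(s\ge0).$$

Using $\mathbb E(B-M)\ge B/2$ and differentiating, we get

$$\tfrac14e^{-s/\tau}\le h(s)\le\min\{1,Be^{-s/\tau}\},\qquad 1-Be^{-s/\tau}\le-\tau(\log h)'(s)\le1.\tag{A.2}$$

Call $w$ *moderate* if $|w_j|\le1$ for all $j>1$. In that case $a_j=O(\rho_j(1-a_1))$ for $j>1$.

**Lemma A.1 (Averaging over masks).** If $w$ and all $w_p$ are moderate, then

$$U_t(w)_j=\mu^{-1}h(|\bar a|^2)\,a_j\big(\bar a_j-\langle a,\bar a\rangle\big)+E_j(w),$$

where $|E_j|+|\partial_uE_j|\le P^{-\Omega(1)}$ for $\|u\|_\infty\le1$. Also,

$$L=\tau\,\mathbb E\log\big(M+1+(B-M)e^{-|\bar a|^2/\tau}\big)+o(\mu).$$

*Proof.* Say that a random vector $Y$ *concentrates at* $y$ if $|Y|,|y|=O(1)$ and

$$|\mathbb EY-y|+\mathbb E|Y-y|^2=O(1/C_1).$$

We have $\mathbb E\xi=0$. Sampling without replacement has no more variance than sampling with replacement, so $\mathbb E|\langle x,\xi\rangle|^2\le\sum_j|x_j|^2/(P\rho_j)$ for every $x$. Hence $\langle a,\xi\rangle$ and the entrywise product $a\circ\xi$ have second moments $O(1/C_1)$. By (A.1),

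$$f-a=a\circ\xi-\langle a,\xi\rangle f,\qquad\mathbb E(f-a)=-\mathbb E\big[\langle a,\xi\rangle(f-a)\big].$$

These identities and Cauchy–Schwarz show that $f$ concentrates at $a$. By averaging, $F$ concentrates at $\bar a$.

A complex shift of $w$ of sup-norm at most $1/20$ increases each $|a_j|$ and $|f_j|$ by a factor of at most $2$. The same argument therefore applies to such shifts. By Cauchy's integral formula, $\partial_jf$ and $\partial_u\partial_jf$ concentrate at $\partial_ja$ and $\partial_u\partial_ja$.

Given $M$, the integrands of $\mu U_j$, $\mu\,\partial_uU_j$ and $L$ are smooth functions of at most $B+3$ concentrated vectors. When each vector moves at most at unit speed, their first and second derivatives are $O(\tau^{-2})$. By a second-order Taylor expansion, replacing the vectors by their centers changes the expectations by $O(B\tau^{-2}/C_1)=\mu P^{-\Omega(1)}$. The values at the centers give the stated formulas. ∎

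**Initialization.** Define a linear functional and a norm, equivalent to the sup-norm within a factor of $2$, by

$$\phi(w)=w_1-\sum_{j>1}\frac{\rho_jw_j}{1-\rho},\qquad\|u\|=\max\Big\{|\phi(u)|,\ \max_{j>1}|u_j|\Big\}.$$

Put $\phi_p=\phi(w_p)$ and $g_p=\phi_p(0)/\sigma$. The $g_p$ are i.i.d. centered Gaussians of variance $1+O(\rho_s)$. By Gaussian tail bounds and the Dvoretzky–Kiefer–Wolfowitz inequality, the following hold for all clusters with probability $1-o(1)$.

- **(I1)** $\max_p\|w_p(0)\|=O(\sigma\sqrt\ell)$ and $\max_p|g_p-w_{p,1}(0)/\sigma|=o(1)$.
- **(I2)** Every interval of length $x\ge\ell^{-2}$ contains $O(xP)$ of the $g_p$.
- **(I3)** The range $g_*=\max_{p,q}(g_p-g_q)$ lies in $[1,C\sqrt\ell]$.

The rest of the proof is deterministic on this event.

### A.2 Reduction to one variable per token

Put $\alpha_p=\alpha(\phi_p)$, $\beta(x)=xh(x^2)/\mu$ and $\beta_t=\beta(\bar\alpha(t))$. Note that $\alpha'=\alpha(1-\alpha)$ and $\alpha''=\alpha'(1-2\alpha)$.

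**Lemma A.2.** There is $\varepsilon=P^{-\Omega(1)}$, with $\varepsilon\ge\rho$, such that for all $t\ge0$ we have $|w_{p,j}|\le\varepsilon$ for $j>1$, $-\varepsilon\le\phi_p\le C\ell$, $a_1(w_p)=(1+O(\varepsilon))\alpha_p$, and

$$\dot\phi_p=(1+O(\varepsilon))\,\beta_t\alpha'(\phi_p)-\phi_p+O(\varepsilon).\tag{A.3}$$

For $w$ in the convex hull of the $w_p$ and for $j>1$,

$$\big|\phi(\partial_uU_t(w))-\beta_t\alpha''(\phi(w))\phi(u)\big|+\big|\partial_uU_t(w)_j\big|\le C\varepsilon\big(1+\beta_t\alpha'(\phi(w))\big)\|u\|.\tag{A.4}$$

*Proof.* Choose $\varepsilon_0=P^{-\Omega(1)}$ that bounds $\rho$, $\rho_s/\rho$, $\rho_s^2/\mu$, all initial coordinates, and the errors $|E_j|+|\partial_uE_j|$ of Lemma A.1.

Work first on the maximal interval on which all $w_p$ are moderate and $w_{p,1}\ge-1$. There $\bar a_1\ge c\rho$, and $\bar a_j=O(\rho_s)$ for $j>1$. Put $\Gamma=\mu^{-1}h(|\bar a|^2)\,\bar a_1a_1(1-a_1)$. Lemma A.1 gives

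$$\begin{aligned}
U_1-\Gamma&=-\tfrac h\mu\,a_1\sum_{i>1}a_i\bar a_i+E_1=O(\varepsilon_0(1+\Gamma)),\\
U_j&=\tfrac h\mu\,a_j\Big(\bar a_j-\sum_{i>1}a_i\bar a_i-a_1\bar a_1\Big)+E_j=O(\varepsilon_0(1+\Gamma))\qquad(j>1).
\end{aligned}$$

These bounds hold term by term. Since $|\partial_u\log a_i|\le2\|u\|_\infty$, they also hold for the derivatives $\partial_u$, with an extra factor $\|u\|$.

The first line gives $w_{p,1}\ge-C\varepsilon_0$. It also gives $w_{p,1}\le\ell+\log(1/\mu)=O(\ell)$, because $\Gamma=O(1)$ at that level. Combining the two lines,

$$|\dot w_{p,j}+w_{p,j}|\le C\varepsilon_0\,(1+\dot w_{p,1}+w_{p,1}).$$

Multiplying by $e^t$ and integrating gives $|w_{p,j}|=O(\varepsilon_0\ell)$. Hence the interval is $[0,\infty)$.

When the local coordinates are $O(\varepsilon_0\ell)$, the log-odds of $a_1$ equal $\phi(w)-\ell+O(\varepsilon_0\ell)$. Their derivative along $u$ is $\phi(u)+O(\varepsilon_0\ell\|u\|)$. Also $|\bar a|^2=\bar\alpha^2+O(\varepsilon_0\ell)$. Set $\varepsilon=\varepsilon_0\ell^2$. By (A.2),

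$$\Gamma=(1+O(\varepsilon))\beta_t\alpha',\qquad\partial_u\Gamma=\beta_t\alpha''\phi(u)+O(\varepsilon\beta_t\alpha'\|u\|).$$

Both (A.3) and (A.4) follow. ∎

On typical views, $\mathrm{Attn}_p=(1+o(1))\alpha_p$, and the local part of $f_p$ has norm $O(\sqrt{\rho_s})$. This proves the first assertion of Theorem 4.1. It remains to study the $\alpha_p$.

### A.3 Phase I: collapse and pinning of the average

Put $m_-=m-7\ell^{-1}\log\ell$. Since $e^{-x^2/\tau}=\mu^{x^2/\theta}$ and $\log(1/\mu)\ge\ell$, the bounds (A.2) give

$$\tfrac x4\,\mu^{x^2/\theta-1}\le\beta(x)\le B\mu^{x^2/\theta-1},\qquad x(1-x)\beta(x)\ge\ell^3\ \text{ on }[1/\ell,m_-].\tag{A.5}$$

Define

$$D=\max_{p,q}|\phi_p-\phi_q|,\quad A=\beta_t\alpha'(\bar\phi),\quad t_0=\inf\{t:\bar\alpha\ge m_-\},\quad t_1=\inf\{t:D\ge\ell^{-1/10}\}.$$

On $[0,t_1]$, averaging (A.3) gives

$$\dot{\bar\phi}+\bar\phi=(1+o(1))A+O(\varepsilon),\qquad\text{so}\qquad\int_0^tA=O(\ell(1+t)).\tag{A.6}$$

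Let $\delta=w_p-w_q$, and let $\nu_{pq}$ be the mean of $\beta_t\alpha''$ between $\phi_q$ and $\phi_p$. On $[0,t_1]$, (A.4) gives

$$\begin{aligned}
\tfrac d{dt}\phi(\delta)&=(\nu_{pq}-1)\phi(\delta)+O(\varepsilon(1+A))\|\delta\|,\\
\tfrac d{dt}\|\delta\|&\le\big(\max\{\nu_{pq},0\}-1+C\varepsilon(1+A)\big)\|\delta\|,
\end{aligned}\tag{A.7}$$

where the second line holds almost everywhere.

**Lemma A.3.** We have $t_0=o(1)$, $t_0<t_1$ and $\|\delta(t_0)\|\le P^{-\Omega(1)}$.

*Proof.* Consider times up to $\min\{t_0,t_1\}$. By (A.5), $A\ge c(\rho^2/\mu)e^{2\bar\phi}$ when $\bar\alpha\le1/\ell$, and $A\ge c\ell^3$ otherwise. As $\rho^2/\mu\to\infty$, (A.6) gives $\dot{\bar\phi}\ge A/2$. The interval therefore has length $O(\mu/\rho^2+\ell^{-2})=o(1)$.

On this interval $\bar\phi\le\ell+O(\log\ell)$, so $\int A\le(1+o(1))\ell$. Since $\nu_{pq}\le(1+o(1))A$, (A.7) gives $\|\delta\|\le\sigma e^{(1+o(1))\ell}=P^{-\Omega(1)}$. Hence the interval ends at $t_0$. ∎

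Next put $b(\phi)=\phi/\alpha'(\phi)$. Then

$$\alpha'b'=1+\phi(2\alpha-1)=1+\phi\tanh\tfrac{\phi-\ell}2.\tag{A.8}$$

This is negative on $[2,\ell-2]$, has slope $\Theta(\ell)$ on $[\ell-2,\ell+2]$, and is positive on $[\ell,\infty)$. So $b$ has a unique minimizer $\phi_f$ on $[2,\infty)$. It satisfies $0<\ell-\phi_f=O(1/\ell)$, and the minimum is $b_f=(4+o(1))\ell$.

**Lemma A.4 (Pinning).** For all $t\ge t_0$,

$$\bar\alpha=m+O(\ell^{-1}\log\ell).$$

If $\theta<1$, there is also $\beta_+=\ell^{C}$, with $C\ge1$, such that for all $t\ge t_0$,

$$b_f-\sqrt\varepsilon\le\beta_t\le\beta_+,\qquad\phi_p\le\phi_+:=\ell+\log\beta_+ .$$

*Proof.* Take a time interval that starts with $\bar\alpha=m_-$ and on which $1/\ell\le\bar\alpha\le m_-$. There $\beta_t\ge\ell^3$. By (A.3), each $\alpha_p$ increases unless it is within $O(\ell^{-2})$ of $0$ or $1$. So no $\alpha_p$ falls more than $O(\ell^{-2})$ below its starting value. Thus $\bar\alpha\ge m_--O(\ell^{-2})$ for all $t\ge t_0$, which proves the lemma for $\theta\ge1$.

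Let $\theta<1$. The lower bound on $\bar\alpha$ and (A.5) give $\beta_t\le\beta_+$ for a suitable $C$. At the level $\phi_+$ we have $\beta_t\alpha'\le1$, so $\dot\phi_p<0$. Since $\phi_p(t_0)=\ell+O(1)$, no token crosses $\phi_+$. Consequently $\overline{\alpha'}\ge\bar\alpha/(2\beta_+)\ge\ell^{-O(1)}$.

Initially $\beta_{t_0}\ge\ell^3$. Suppose that $\beta_t=b_f-\sqrt\varepsilon$ at a later time. Tokens with $\phi_p<2$ have $\alpha'=O(\rho)$, and all others have $b(\phi_p)\ge b_f$. Therefore

$$\dot{\bar\alpha}=\overline{\alpha'(\beta_t\alpha'-\phi)}+O(\varepsilon\ell)\le-\sqrt\varepsilon\;\overline{\alpha'^2}+O(\varepsilon\ell)<0 .$$

By (A.2), $\beta'(x)<0$ on $[m/2,1]$, so $\beta_t$ is strictly increasing at that time. This proves $\beta_t\ge b_f-\sqrt\varepsilon$. Finally, $\beta_t\ge1$ and (A.5) give the upper bound on $\bar\alpha$. ∎

**Proof of part 1.** Let $\theta>1/4$. On $[t_0,t_1]$ every $\alpha_p=m+o(1)$ exceeds $1/2$, so $\nu_{pq}\le0$. By (A.6), (A.7) and Lemma A.3, $\|\delta(t)\|\le P^{-\Omega(1)}e^{-t/2}$. Hence $t_1=\infty$. ∎

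From now on $\theta<1/4$, so that $m=\sqrt\theta<1/2$.

### A.4 Phase II: growth of differences

**Lemma A.5.** We have $t_1=t_\star+o(1)$. Moreover, if $g_p-g_q\ge\ell^{-2}$, then

$$\phi_p(t_1)-\phi_q(t_1)\ge c\,\ell^{-3/5}(g_p-g_q).\tag{A.9}$$

*Proof.* Work up to time $\min\{t_1,t_\star+1\}$. Every $\alpha_p$ is at most $m+o(1)$. So $\nu:=\beta_t\alpha''(\bar\phi)$ is positive, and $\nu_{pq}=(1+O(D))\nu$. Put $G=\int_0^t\nu$ and $G_{pq}=\int_0^t\nu_{pq}$.

The second line of (A.7) gives $\|\delta(t)\|\le2e^{G_{pq}-t}\|\delta(0)\|$. Variation of constants in the first line, together with (I1), then gives

$$\phi_p-\phi_q=\sigma e^{G_{pq}-t}\big(g_p-g_q+O(\varepsilon\ell^2)\big).\tag{A.10}$$

Multiply the equation in (A.6) by $1-2\alpha(\bar\phi)=(\log\alpha')'(\bar\phi)$ and integrate. For $t\ge t_0$, Lemmas A.3 and A.4 yield

$$(1+o(1))G=\log\frac{\alpha'(\bar\phi(t))}{\alpha'(\bar\phi(0))}+\int_0^t(1-2\alpha(\bar\phi))\bar\phi+o(1)=\ell\big(1+(1-2m)t+o(1)\big).$$

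By (A.10) and (I3), $\log D=\ell\big((1-2m)(t-t_\star)+o(1)\big)$. Thus $t_1=t_\star+o(1)$.

As long as $\int_0^t\nu D\le1$, we have $G_{pq}=G+O(1)$ and hence $D=\Theta(\sigma g_*e^G)$. This implies $\int_0^t\nu D=O(\sigma g_*e^{G(t)})=O(D(t))=o(1)$. The condition therefore persists until $t_1$, where $\sigma e^{G}\ge c\ell^{-1/10}/g_*\ge c\ell^{-3/5}$. Now (A.10) gives (A.9). ∎

Together with Lemma A.4, this proves part 2a.

### A.5 Phase III: splitting

Put $\phi_-=\ell-\log\beta_+$, and change variables by

$$y=\int_{\phi_f}^{\phi}\frac{d\psi}{\alpha'(\psi)},\qquad V(y)=b(\phi)-b_f .$$

For $t\ge t_0$ and $\phi_p\in[\phi_-,\phi_+]$, we have $|y_p|\le\ell^{O(1)}$, and (A.3) becomes

$$\dot y_p=\beta_t-b_f-V(y_p)+O(\sqrt\varepsilon).\tag{A.11}$$

The derivative $V'$ is the expression (A.8). In this range it has the sign of $y$, and

$$|V'(y)|=\Theta(\ell\min\{|y|,1\}),\qquad V'(y)=\ell(2\alpha-1)+O(\log\ell).\tag{A.12}$$

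In particular $0\le V\le C\ell y^2$. For two points at distance $\Delta$ on the same side of $0$, the values of $V$ differ by at least $c\ell\min\{\Delta,\Delta^2\}$. Since $dy/d\phi\ge4$, (A.9) also holds for the gaps $y_p-y_q$.

At time $t_1$, every token lies in the *middle interval* $(\phi_-,\phi_f)$. Put $t'=t_1+\ell^{-1/4}$ and $t_2=t_1+2\ell^{-1/4}$. Let $\mathcal R$ be the set of tokens whose first exit from this interval occurs by time $t'$ through $\phi_f$. Define $\mathcal O$ in the same way with $\phi_-$.

**Step 1: almost every token exits.** Suppose $g_p-g_q\ge\ell^{-1/20}$. By (A.9), the gap $\Delta=y_p-y_q$ is at least $\ell^{-2/3}$ at time $t_1$. While both tokens are in the middle interval, (A.11) gives

$$\dot\Delta\ge c\ell\min\{\Delta,\Delta^2\}.$$

The gap would reach $1$ in time $O(\ell^{-1/3})$. It would exceed the $y$-length of the interval after a further time $O(\ell^{-1}\log\ell)$. So at least one of the two tokens exits before $t'$. By (I2), only $o(P)$ tokens lie outside $\mathcal R\cup\mathcal O$.

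The gap stays positive until the first of the two exits. Hence $q\in\mathcal R$ implies $p\in\mathcal R$. With (I1) and (I2), this proves part 2d.

**Step 2: ordinary tokens decay.** If $\phi_p\le\phi_-$, then $\beta_t\alpha'\le1$ and $\dot\phi_p=-\phi_p+O(1)$. A token that reaches $\phi_-$ thus stays below it forever, with $\alpha_p\le1/\beta_+\le1/\ell$. For $p\in\mathcal O$ and $t\ge t_2$, integration gives

$$\phi_p(t)=\ell\big(e^{-(t-t_\star)}+o(1)\big).$$

For $t\ge t_\star+1$ we have $\phi_p\le\ell/2$, so $|\dot\phi_p+\phi_p|\le P^{-\Omega(1)}$. Hence $\|w_p\|\le P^{-\Omega(1)}$ for $t\ge\log P$. This proves part 2c. Also, Lemma A.4 at time $t'$ gives $r\ge m-o(1)$.

**Step 3: outliers synchronize.** If $-\varepsilon^{1/4}\le y_q\le0$, then Lemma A.4 and (A.11) give $\dot y_q\ge-C\ell\sqrt\varepsilon$. So each $q\in\mathcal R$ has $y_q\ge-\varepsilon^{1/4}$ from its exit until $t_2$.

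For such a $q$ and any $p$, whenever $\Delta=y_p-y_q\ge1/\ell$ we have $\dot\Delta\le-c\ell\min\{\Delta,\Delta^2\}$. Integrating over $[t',t_2]$ shows that, at time $t_2$,

$$\max_py_p\le\min_{q\in\mathcal R}y_q+C\ell^{-3/4}.\tag{A.13}$$

The same differential inequality preserves (A.13) after $t_2$ for as long as $\min_{\mathcal R}y_q\ge-\varepsilon^{1/4}$.

**Step 4: there are fewer than $2mP$ outliers.** Let $\mathcal H$ be the set of tokens that have not reached $\phi_-$ by time $t_2$. Then $\mathcal R\subset\mathcal H$ and $|\mathcal H\setminus\mathcal R|=o(P)$. For $p\in\mathcal H$, put

$$I_p=\ell\int_{t_1}^{t_2}(2\alpha_p-1)\,dt .$$

Take $p,q\in\mathcal H$ with $g_p-g_q\ge\ell^{-2}$, so that $\Delta=y_p-y_q\ge\ell^{-3}$ at $t_1$. While $\Delta\ge\sqrt\varepsilon$, (A.11), (A.12) and the monotonicity of $\alpha$ give

$$\tfrac d{dt}\log\Delta\ge-\ell(2\alpha_p-1)-O(\log\ell).$$

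Thus $\Delta\ge e^{-O(\ell^{3/4})}>\sqrt\varepsilon$ throughout $[t_1,t_2]$, and

$$I_p\ge\log\frac{\Delta(t_1)}{\Delta(t_2)}-1 .$$

Using (I2), divide $\mathcal H$ into three classes.

- All but $o(P)$ tokens $p\in\mathcal R$ have a partner $q\in\mathcal R$ with $g_p-g_q\ge\ell^{-1/20}$. For these, $\Delta(t_1)\ge\ell^{-2/3}$, and $\Delta(t_2)\le C\ell^{-3/4}$ by (A.13). So $I_p\ge\frac1{12}\log\ell-O(1)$.
- Among the other $o(P)$ tokens of $\mathcal H$, those with a partner $q\in\mathcal H$ satisfying $g_p-g_q\ge\ell^{-2}$ have $I_p\ge-O(\log\ell)$, since $\Delta(t_2)\le\ell^{O(1)}$.
- The remaining $O(P/\ell^2)$ tokens have $I_p\ge-\ell$.

As $r\ge m-o(1)$, it follows that $\frac1P\sum_{\mathcal H}I_p\ge c\log\ell$. On the other hand, Lemma A.4 gives

$$\frac1P\sum_{\mathcal H}I_p\le\ell\int_{t_1}^{t_2}\Big(2\bar\alpha-\frac{|\mathcal H|}P\Big)dt=2\ell^{3/4}\Big(2m-\frac{|\mathcal H|}P\Big)+o(1).$$

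Comparing the two bounds,

$$r\le\frac{|\mathcal H|}P\le2m-c\,\ell^{-3/4}\log\ell.\tag{A.14}$$

**Step 5: the split is permanent.** Suppose there is a first time $t\ge t_2$ at which $\min_{\mathcal R}y_q\le0$. Then (A.13) holds at $t$, so every token has $\alpha_p\le\frac12+C\ell^{-3/4}$. By Step 2, tokens outside $\mathcal H$ have $\alpha_p\le1/\ell$. With (A.14), this gives $\bar\alpha\le m-c\ell^{-3/4}\log\ell$, which contradicts Lemma A.4.

Hence (A.13) holds for all $t\ge t_2$, and the values $\alpha_p$ for $p\in\mathcal R$ agree up to $o(1)$. The other tokens contribute $o(1)$ to $\bar\alpha=m+o(1)$. Therefore $\alpha_p=m/r+o(1)$ on $\mathcal R$. This proves part 2b and completes the proof of Theorem 4.1. ∎

## B Proof of Theorem 4.2

The penalty makes $\mathcal L$ coercive, so minimizers exist. By decoupling, a minimizer minimizes $J=L+\frac\mu2\overline{|w_p|^2}$ in each cluster. Put $L_\infty=\tau\,\mathbb E\log(M+1)$, and recall that $m=\sqrt\theta<1$.

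**Upper bound.** Give $\lceil(m+2\ell^{-1/2})P\rceil$ tokens the vector $(\ell+\sqrt\ell,0,\dots,0)$, and give the others zero. Then $\bar a_1\ge m+\ell^{-1/2}$. By Lemma A.1, $L-L_\infty\le\tau Be^{-\bar a_1^2/\tau}+o(\mu)=o(\mu)$. Thus

$$\min J\le L_\infty+(m+o(1))\,\mu\ell^2/2.\tag{B.1}$$

Giving that vector to all tokens yields a collapsed matrix with $J\le L_\infty+O(\mu\ell^2)$.

**Lower bound.** For arbitrary $(w_p)$,

$$L=\mathbb E\Big[\tau\log\sum_{i\le M}e^{S_i/\tau}-S_0\Big]+\tau\,\mathbb E\log\Big(1+\frac{B-M}{\sum_{i\le M}e^{S_i/\tau}}\Big).$$

The first term is at least $L_\infty$, by Jensen's inequality and the exchangeability of $S_0,\dots,S_M$. Let $F_*$ be the maximum of $|F|$ over typical views. With probability at least $1/3$, all views are typical and $M<B$. So the second term is at least $c\tau e^{-F_*^2/\tau}/B$. By (B.1), a minimizer satisfies

$$F_*\ge m-o(1),\qquad\overline{|w_p|^2}\le(m+o(1))\ell^2.\tag{B.2}$$

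**Structure of a minimizer.** On typical views, $f_j\le2\rho_je^{|w|}/\gamma$. The coordinates of $f$ are nonnegative and sum to at most $1$. This has two consequences:

- if $|w|\le\ell-\sqrt\ell$, then $|f|=o(1)$;
- if $|w|\le(1+c)\ell$ for a small constant $c$, then the local part of $f$ has norm $o(1)$.

Let $\mathcal S=\{p:|w_p|>\ell-\sqrt\ell\}$. The first consequence gives $F_*\le|\mathcal S|/P+o(1)$. So (B.2) forces $|\mathcal S|=(m+o(1))P$. It also forces $|w_p|\le(1+c)\ell$ for all but $o(P)$ members of $\mathcal S$.

On a view attaining $F_*$, we have $\sum_{p\in\mathcal S}|f_p|\ge|\mathcal S|-o(P)$. Since $|f_p|\le1$, all but $o(P)$ members of $\mathcal S$ have $|f_p|=1-o(1)$. By the second consequence, all but $o(P)$ of them have global coordinate $1-o(1)$. By (A.1), this remains true on every typical view, so $|f_p-v_{k,1}|=o(1)$ for these tokens. Every token outside $\mathcal S$ has $|f_p|=o(1)$. ∎
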